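\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tx}{{\sf Tx}}
\newcommand{\Rx}{{\sf Rx}}
\newcommand{\CV}[1]{\mathcal{C}(\mathrm{V.#1})}

\begin{document}

\title{Two-User Erasure Interference Channels with\\
Delayed CSIT of the Cross Links: A Short Capacity Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user erasure interference channel whose four link gains are i.i.d.\ Bernoulli$(p)$ and are known to both receivers. Vahid and Calderbank showed that delayed knowledge of its two outgoing links at each transmitter gives the same capacity region as global delayed channel state information at the transmitters (CSIT). We give a short, self-contained proof of this theorem for every $p$, under a weaker assumption: each transmitter learns only the past gains of its outgoing \emph{cross} link. One random code construction covers the whole region, and its analysis is a union bound with four cases.

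The same paper also states that delayed knowledge of the direct link gives no gain over no CSIT. We show that this second statement fails for $0<p\le 1/3$.
\end{abstract}

\section{Introduction}

The two-user interference channel~\cite{Ahlswede,HK} is the smallest network in which separate transmitter--receiver pairs compete for one medium. Its erasure version describes links that switch on and off at random. At time $t$, receiver $i$ observes
\begin{equation}\label{eq:channel}
Y_i[t]=G_{ii}[t]X_i[t]\oplus G_{\bar i i}[t]X_{\bar i}[t],\qquad i=1,2,
\end{equation}
where $\bar i=3-i$ and all quantities lie in $\mathbb F_2$. We take the gains to be i.i.d.\ Bernoulli$(p)$ and known to both receivers.

Vahid, Maddah-Ali and Avestimehr~\cite{VMA} determined the capacity region when both transmitters learn all four gains with unit delay. Their strategy has up to five phases. The main theorem of Vahid and Calderbank~\cite[Theorem~2]{VC} is that the region is unchanged if each transmitter learns only its two outgoing gains. The proof sorts transmitted bits into queues, combines the queues, and delivers the combinations with auxiliary codes. It gives separate protocols for the symmetric and asymmetric corner points at $p=1/2$. For other $p$ it outlines further modifications and refers to~\cite{VMA} for their parameters. The later extension to correlated links~\cite{VCcorr} is also based on queues.

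Our main contribution is a proof that needs no queues, auxiliary codes or corner points, and that treats all $p$ at once. Each transmitter sends a random codeword for its message. It then sends a random codeword for the bits that the \emph{other} receiver overheard. Each receiver looks for a message that explains its observations. The analysis is short because a guess of the desired message determines the overheard interference, so the union bound runs over the desired message alone. The strategy never uses the direct gain at the transmitter, and so it proves slightly more than the original theorem.

We also address the other result of that paper, \cite[Theorem~1]{VC}, which states that three forms of local knowledge containing the direct link are no better than no CSIT. That statement cannot be reproved, because it is false in the model of~\cite{VC}. For $0<p\le1/3$, repeating each coded bit until the direct link is on already exceeds the no-CSIT sum-capacity.

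Several ideas below come from earlier work. Retransmitting overheard signals is the principle behind the broadcast schemes of~\cite{GT,MAT}. Closest in form to our strategy is the broadcast scheme of He, Yang and Piantanida~\cite{HYP}, which maps a description of the overheard signals to a random codeword and decodes it using both phases. The overheard bits play the role of a Han--Kobayashi common message~\cite{HK}, identified with the interference itself as in~\cite{EC}, and a receiver is not penalized for errors in the other user's part, as in~\cite{CMGE}. Vaze and Varanasi~\cite[Corollary~2]{VV} observed that delayed knowledge of the cross channels suffices for the degrees of freedom of the MIMO interference channel. Feedback from a single receiver is known to suffice for the two-user erasure broadcast channel~\cite{LWV}. The outer-bounds we use are those of~\cite{VMA}, and we reprove them only to keep the paper self-contained.

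Section~\ref{sec:problem} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:cross} contains the new proof, and Section~\ref{sec:direct} the counterexample. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give some comments and open questions. The outer-bounds are derived in the Appendix.

\section{Problem Setting}\label{sec:problem}

The model is that of~\cite{VC}. The gain $G_{ij}[t]$ from transmitter $\Tx_i$ to receiver $\Rx_j$ equals $1$ with probability $p\in[0,1]$, independently over links and time. We write $G[t]$ for the four gains at time $t$, and $G^t=(G[1],\ldots,G[t])$. Superscripts on other sequences have the same meaning. Put
\begin{equation}
q=1-p,\qquad \beta=1+q,\qquad s=1-q^2=p\beta .
\end{equation}
Thus $s$ is the probability that at least one of two given links is on.

A \emph{view} specifies the links whose gains $\Tx_i$ learns with unit delay. Table~\ref{tab:views} lists Views V.0--V.8 of~\cite{VC}, together with one more, V.X, which contains only the outgoing cross link.

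\begin{table}[ht]
\caption{Gains that $\Tx_i$ learns with unit delay.}\label{tab:views}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l||c|l|}
\hline
View & Gains & View & Gains\\ \hline
V.0 & none & V.5 & $G_{ii},\,G_{i\bar i},\,G_{\bar i\bar i}$\\
V.1 & $G_{ii}$ & V.6 & $G_{ii},\,G_{i\bar i},\,G_{\bar i i}$\\
V.2 & $G_{ii},\,G_{i\bar i}$ & V.7 & $G_{ii},\,G_{\bar i i},\,G_{\bar i\bar i}$\\
V.3 & $G_{ii},\,G_{\bar i\bar i}$ & V.8 & all four\\
V.4 & $G_{ii},\,G_{\bar i i}$ & V.X & $G_{i\bar i}$\\ \hline
\end{tabular}
\end{table}

The message $W_i$ is uniform on $\{1,\ldots,\lceil 2^{nR_i}\rceil\}$, and $W_1,W_2,G^n$ are independent. The input $X_i[t]$ is a function of $W_i$ and of the gains in the view at times $1,\ldots,t-1$. Receiver $\Rx_i$ estimates $W_i$ from $(Y_i^n,G^n)$, with average error probability $\lambda_{i,n}$. A pair $(R_1,R_2)$ is achievable if some sequence of codes has $\lambda_{1,n}+\lambda_{2,n}\to0$. The closure of the set of achievable pairs under View V.$j$ is denoted by $\CV{\mathit j}$. Enlarging a view cannot shrink this region.

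\section{Statement of the Main Results}\label{sec:main}

\subsection{Benchmarks}

Let $\mathcal R$ be the set of pairs $(R_1,R_2)$ with
\begin{equation}\label{eq:region}
0\le R_i\le p,\qquad R_i+\frac{R_{\bar i}}{\beta}\le s,\qquad i=1,2 .
\end{equation}
Multiplying the second inequality by $\beta$ gives the form used in~\cite{VMA,VC}, namely $R_{\bar i}+(1+q)R_i\le p(1+q)^2$. The following bounds from~\cite{VMA} are proved in the Appendix.

\begin{lemma}\label{lem:outer}
We have $\CV8\subseteq\mathcal R$. Every pair in $\CV0$ satisfies $R_1+R_2\le s$.
\end{lemma}

\subsection{Main Results}

Both theorems concern the model of Section~\ref{sec:problem}, in which the gains are i.i.d.\ and each receiver knows all of them.

\begin{theorem}\label{thm:cross}
For every $p\in[0,1]$,
\begin{equation}
\CV X=\CV2=\CV5=\CV6=\CV8=\mathcal R .
\end{equation}
\end{theorem}

The equalities among Views V.2, V.5, V.6 and V.8 are the full statement of~\cite[Theorem~2]{VC}. The equality for V.X strengthens it.

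\begin{theorem}\label{thm:direct}
Let $0<p\le1/3$ and $R^*=p-p^2/(1+q^2)^2$. Then $(R^*,R^*)$ belongs to $\CV1$ but not to $\CV0$. Hence $\CV{\mathit j}\not\subseteq\CV0$ for $j=1,3,4,7$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:direct} contradicts~\cite[Theorem~1]{VC}, which asserts $\CV{\mathit j}\subseteq\CV0$ for $j=1,3,4$. For example, at $p=1/4$ View V.1 supports the sum-rate $0.4488$, while the no-CSIT bound is $0.4375$. The proof of Theorem~\ref{thm:cross} does not depend on Theorem~\ref{thm:direct}.
\end{remark}

\section{Proof of Theorem~\ref{thm:cross}: Re-encoding the Overheard Bits}\label{sec:cross}

View V.X is contained in V.2, V.5 and V.6, and these are contained in V.8. By Lemma~\ref{lem:outer}, it is therefore enough to show that $\mathcal R\subseteq\CV X$. This is trivial for $p=0$, so let $p>0$.

Fix $(r_1,r_2)\in\mathcal R$ and rates $0<R_i<r_i$. The pairs $(R_1,R_2)$ obtained in this way are dense in $\mathcal R$. Set $n_i=\lfloor nr_i/s\rfloor$. Since $s=p\beta$, the inequalities~\eqref{eq:region} give
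\begin{equation}\label{eq:lengths}
\beta n_i\le n,\qquad sn_i+pn_{\bar i}\le sn,\qquad i=1,2 .
\end{equation}

\subsection{Transmission Strategy}

Before communication, draw two tables of bits for each user $i$:
\[
a_i(w,t)\quad(w\text{ a message},\ 1\le t\le n_i),\qquad\quad
b_i(u,t)\quad(u\in\mathbb F_2^{n_i},\ n_i<t\le n).
\]
All entries are independent and uniform, and are independent of the messages and the gains. To send message $w$, transmitter $\Tx_i$ uses the following inputs $x_i(w,t)$.

\noindent{\bf Phase 1} ($t\le n_i$): It sends $x_i(w,t)=a_i(w,t)$. Its contribution to the signal at the unintended receiver is the \emph{overheard word}
\begin{equation}
u_i(w)=\big(G_{i\bar i}[t]\,a_i(w,t)\big)_{t\le n_i}.
\end{equation}

\noindent{\bf Phase 2} ($t>n_i$): It sends $x_i(w,t)=b_i(u_i(w),t)$. This requires only the gains $G_{i\bar i}^{n_i}$, which View V.X provides. The two transmitters may change phase at different times.

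\noindent{\bf Decoding}: Receiver $\Rx_i$ calls a message $w$ \emph{plausible} if there is a message $v$ of the other user such that
\[
Y_i[t]=G_{ii}[t]\,x_i(w,t)\oplus G_{\bar ii}[t]\,x_{\bar i}(v,t)\qquad\text{for all }t\le n .
\]
It outputs the smallest plausible message. The true message is always plausible, so an error requires a plausible wrong message.

\subsection{Error Analysis}

By symmetry we consider $\Rx_1$. In Steps 1--3 we condition on $(W_1,W_2,G^n)$, so that only the tables are random, and we fix a message $w\ne W_1$.

\noindent{\bf Step 1} [eliminating $v$]: Let $U_2=u_2(W_2)$, and define
\begin{align*}
D[t]&=x_1(w,t)\oplus x_1(W_1,t), && t\le n,\\
\Delta_1&=\big(G_{12}[t]D[t]\big)_{t\le n_1}=u_1(w)\oplus u_1(W_1),\\
\Delta_2&=\big(G_{11}[t]D[t]\big)_{t\le n_2},\\
E[t]&=b_2(U_2\oplus\Delta_2,t)\oplus b_2(U_2,t), && n_2<t\le n .
\end{align*}
If $w$ is plausible, then for some $v$ and all $t$,
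\[
G_{11}[t]D[t]=G_{21}[t]\,\big(x_2(v,t)\oplus x_2(W_2,t)\big).
\]
The equations with $t\le n_2$ say that $u_2(v)=U_2\oplus\Delta_2$. So for $t>n_2$ the expression in parentheses equals $E[t]$. A plausible $w$ therefore satisfies two conditions in which $v$ does not appear:
\begin{align}
G_{11}[t]D[t]&=0 &&\text{if }t\le n_2\text{ and }G_{21}[t]=0,\label{eq:early}\\
G_{11}[t]D[t]&=G_{21}[t]E[t] &&\text{if }t>n_2 .\label{eq:late}
\end{align}

\noindent{\bf Step 2} [the law of $D$ and $E$]: Reveal the tables in the order $a_1,b_1,a_2,b_2$.
\begin{itemize}
\item The bits $D[t]$, $t\le n_1$, compare two different rows of $a_1$. They are independent and uniform.
\item The table $a_1$ determines $u_1(w)$ and $u_1(W_1)$. Given $a_1$, the bits $D[t]$, $t>n_1$, compare the corresponding rows of $b_1$. They all vanish if $\Delta_1=0$, and are independent and uniform otherwise.
\item The tables $a_1,b_1,a_2$ determine $U_2$ and $\Delta_2$. Given these tables, the bits $E[t]$ all vanish if $\Delta_2=0$, and are independent and uniform otherwise.
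\end{itemize}
Obtain $D',E'$ from $D,E$ by substituting fresh uniform bits for the second block when $\Delta_1=0$, and for the third block when $\Delta_2=0$. Each block is now uniform given the earlier ones. Hence all the bits $D'[t]$ and $E'[t]$ are independent and uniform.

\noindent{\bf Step 3} [four cases]: Let $m=\max(n_1,n_2)$. We claim that if $w$ is plausible, then the equations in one row of Table~\ref{tab:cases} all hold.

\begin{table}[ht]
\caption{Equations forced by a plausible wrong message. The last column is averaged over $G^n$.}\label{tab:cases}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|l|c|}
\hline
$k$ & Case & Equations & Mean number\\ \hline
1 & $\Delta_1=0,\ \Delta_2=0$ & $D'[t]=0$ for $t\le n_1$ with $(G_{11}[t],G_{12}[t])\ne(0,0)$ & $sn_1$\\ \hline
2 & $\Delta_1\ne0,\ \Delta_2=0$ & $D'[t]=0$ for $t\le n$ with $G_{11}[t]=1$ & $pn$\\ \hline
3 & $\Delta_1=0,\ \Delta_2\ne0$ & $D'[t]=0$ for $t\le n_1$ with $G_{12}[t]=1$ & $pn_1+p(n-m)$\\
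  & & $E'[t]=0$ for $t>m$ with $G_{21}[t]=1$ & \\ \hline
4 & $\Delta_1\ne0,\ \Delta_2\ne0$ & $D'[t]=0$ for $t\le n_2$ with $(G_{11}[t],G_{21}[t])=(1,0)$ & $pqn_2+s(n-n_2)$\\
  & & $G_{11}[t]D'[t]=G_{21}[t]E'[t]$ for $t>n_2$ with $(G_{11}[t],G_{21}[t])\ne(0,0)$ & \\ \hline
\end{tabular}
\end{table}

If $\Delta_2=0$, then $E=0$, and the definition of $\Delta_2$ together with~\eqref{eq:late} gives $G_{11}[t]D[t]=0$ for every $t$. This yields row~2 when $\Delta_1\neq0$, and row~1 when $\Delta_1=0$. In row~3, the first line restates $\Delta_1=0$, and the second is~\eqref{eq:late} with $D[t]=0$ for $t>n_1$. Row~4 is~\eqref{eq:early} and~\eqref{eq:late}. This proves the claim.

Let $N_k$ be the number of equations in row $k$. These equations are determined by $G^n$, are nontrivial, and involve distinct time instants. By Step~2, the probability that they all hold (with no conditioning on the case) is $2^{-N_k}$. Thus
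\begin{equation}\label{eq:pair}
\Pr\big[w\text{ is plausible}\mid W_1,W_2,G^n\big]\le\sum_{k=1}^4 2^{-N_k}.
\end{equation}

\noindent{\bf Step 4} [averaging over the gains]: Each of the four means is at least $sn_1$. Indeed, by~\eqref{eq:lengths},
\begin{align*}
pn&\ge p\beta n_1=sn_1,\\
pn_1+p(n-m)&\ge pn_1+p(\beta-1)m\ge p\beta n_1=sn_1,\\
pqn_2+s(n-n_2)&=sn-pn_2\ge sn_1 .
\end{align*}
Moreover $sn_1\ge nr_1-1$, and each $N_k$ is a sum of at most $n$ independent indicators. With $\epsilon=(r_1-R_1)/2$, Chebyshev's inequality gives $\Pr[\min_kN_k<n(R_1+\epsilon)]\to0$. Summing~\eqref{eq:pair} over the at most $2^{nR_1}$ wrong messages, we find that the error probability averaged over the tables satisfies
\begin{equation}
\mathbb E[\lambda_{1,n}]\le\Pr\Big[\min_kN_k<n(R_1+\epsilon)\Big]+4\cdot2^{-n\epsilon}\longrightarrow0 .
\end{equation}
The same holds for $\Rx_2$. For each $n$, some choice of tables makes $\lambda_{1,n}+\lambda_{2,n}$ no larger than its average. Hence $(R_1,R_2)$ is achievable under View V.X, and Theorem~\ref{thm:cross} follows. \hfill$\blacksquare$

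\section{Proof of Theorem~\ref{thm:direct}: Repeating Until Delivery}\label{sec:direct}

\subsection{Transmission Strategy}

Give every message of each user an independent uniform codeword in $\mathbb F_2^n$. At time $t$, transmitter $\Tx_i$ sends the bit of its codeword in position $1+\sum_{\tau<t}G_{ii}[\tau]$. In other words, it repeats each bit until its direct link is on. This uses only View V.1.

Consider $\Rx_1$. Divide time into \emph{runs}, in each of which $\Tx_2$ repeats one position. Times $t$ and $t+1$ lie in the same run exactly when $G_{22}[t]=0$, so $\Rx_1$ knows the runs. Call a time $t$ \emph{exposed} if $(G_{11}[t],G_{21}[t])=(0,1)$. At such a time $Y_1[t]=X_2[t]$, which reveals the input of $\Tx_2$ throughout that run. Call $t$ \emph{lost} if $G_{11}[t]=G_{21}[t]=1$ and its run contains no exposed time.

The receiver can compute $X_1[t]$ whenever $G_{11}[t]=1$ and $t$ is not lost. These times carry distinct positions of the codeword, and the positions are determined by $G^n$. Let $K$ be their number. The receiver outputs a message whose codeword matches in these positions.

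\subsection{Error Analysis}

Extend the i.i.d.\ gains to all $t\in\mathbb Z$. Let $\rho$ be the probability that no exposed time follows $t$ within its run. Either the run ends at $t$, or it continues to $t+1$, which is not exposed with probability $1-pq$. Therefore
\[
\rho=p+q(1-pq)\rho,\qquad\text{that is,}\qquad\rho=\frac1{1+q^2}.
\]
The same recursion applies to the event that no exposed time precedes $t$ within its run. The first event depends only on $G_{22}[t]$ and later gains, and the second only on gains before time $t$. They are independent of each other and of $(G_{11}[t],G_{21}[t])$. So $t$ is lost with probability $p^2\rho^2$.

By the ergodic theorem for i.i.d.\ sequences, the fraction of lost times in $\{1,\ldots,n\}$ tends to $p^2\rho^2$. Restricting the gains to this interval affects only the runs containing $1$ and $n$. Their lengths are finite and have a law that does not depend on $n$. Hence $K/n\to p-p^2\rho^2=R^*$ in probability.

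Given $G^n$, a wrong codeword matches with probability $2^{-K}$. For $R_1<R^*$ and $\epsilon=(R^*-R_1)/2$, the average error probability is at most $\Pr[K<n(R_1+\epsilon)]+2^{-n\epsilon}$, which tends to zero. The same holds for $\Rx_2$. Fixing good codebooks as before, we obtain $(R^*,R^*)\in\CV1$.

Finally, $p\le1/3$ implies $(1+q^2)^2\ge169/81>2$, so that
\[
2R^*>2p-p^2=s .
\]
By Lemma~\ref{lem:outer}, $(R^*,R^*)\notin\CV0$. Views V.3, V.4 and V.7 all contain V.1, which gives the last assertion. \hfill$\blacksquare$

\section{Discussion}\label{sec:discussion}

\subsection{The No-Gain Argument for Views V.1, V.3 and V.4}

The proof of~\cite[Theorem~1]{VC} passes to a channel with $G_{i\bar i}[t]=G_{ii}[t]$, on the ground that each receiver's marginal distribution is preserved. This is not so when the encoders use their direct gains. Under Views V.1, V.3 and V.4, the input $X_2^n$ is independent of $G_{21}^n$. After the substitution it may depend on $G_{21}^n=G_{22}^n$. The strategy of Section~\ref{sec:direct} shows the difference. In the original channel $\Rx_1$ can hear the same codeword position of $\Tx_2$ twice, and use one copy to cancel the other. In the modified channel this never happens.

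Our counterexample uses the knowledge of $G_{22}^n$ at $\Rx_1$, which the model of~\cite{VC} provides. We make no claim about receivers that know only their incoming gains.

\subsection{Spatially Correlated Links}

The proof of Theorem~\ref{thm:cross} uses little about the joint law of the four gains. Let $G[t]$ be i.i.d.\ over time, with Bernoulli$(p)$ marginals and $p>0$. Suppose that for each transmitter at least one outgoing link is on with probability $p\beta$, and that for each receiver at least one incoming link is on with probability $s$. We no longer require $s=p\beta$.

Take $n_i=\lfloor nr_i/(p\beta)\rfloor$. Steps 1--3 are unchanged, and the four means become
\[
p\beta n_1,\qquad pn,\qquad pn_1+p(n-m),\qquad sn-pn_2 .
\]
By~\eqref{eq:region}, each is again at least $p\beta n_1\ge nr_1-1$. The Appendix applies as written. So Theorem~\ref{thm:cross} holds with these values of $\beta$ and $s$. This recovers the finite-field capacity region of~\cite[Theorem~1]{VCcorr}, using only the cross gains at the transmitters.

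\section{Conclusion and Future Directions}\label{sec:conclusion}

For the two-user erasure interference channel with i.i.d.\ gains known to the receivers, a transmitter only has to learn which of its early bits were overheard, and then re-encode them. This achieves the capacity region of global delayed CSIT for every $p$.

Delayed knowledge of the direct link also helps, at least for $0<p\le1/3$. We have not determined the capacity regions under Views V.1, V.3, V.4 and V.7. It would be interesting to know whether any of them equals $\mathcal R$ for some $0<p<1$.

\appendices
\section{Proof of Lemma~\ref{lem:outer}}

The argument follows~\cite{VMA}. Consider codes for View V.8 with vanishing error probability, and let
\[
S[t]=G_{11}[t]X_1[t],\qquad Z[t]=G_{12}[t]X_1[t].
\]
Given $G^n$, these sequences are functions of $W_1$ and are independent of $W_2$, while $X_2^n$ is a function of $W_2$. Fano's inequality gives
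\begin{align}
nR_1-o(n)&\le I(W_1;Y_1^n\mid W_2,G^n)=H(S^n\mid G^n)\le pn,\label{eq:f1}\\
nR_2-o(n)&\le I(W_2;Y_2^n\mid G^n)=H(Y_2^n\mid G^n)-H(Z^n\mid G^n)\le sn-H(Z^n\mid G^n).\label{eq:f2}
\end{align}
The gains at times $t,\ldots,n$ are independent of $(X_1^t,G^{t-1})$. The bit $X_1[t]$ appears in $Z[t]$ with probability $p$, and in the pair $(S[t],Z[t])$ with probability $p\beta$. By the chain rule,
\begin{align}
\beta H(Z^n\mid G^n)&=p\beta\sum_{t=1}^nH\big(X_1[t]\mid Z^{t-1},G^{t-1}\big)\nonumber\\
&\ge p\beta\sum_{t=1}^nH\big(X_1[t]\mid S^{t-1},Z^{t-1},G^{t-1}\big)
=H(S^n,Z^n\mid G^n)\ge H(S^n\mid G^n).\label{eq:leak}
\end{align}
Inequality~\eqref{eq:f1} gives $R_1\le p$, and \eqref{eq:f1}--\eqref{eq:leak} together give $R_2+R_1/\beta\le s$. Exchanging the users shows that $\CV8\subseteq\mathcal R$.

Under View V.0, the input $X_1^n$ is independent of $G^n$, and $G_{11}^n$ and $G_{12}^n$ have the same law. Hence $H(S^n\mid G^n)=H(Z^n\mid G^n)$. Combining this with~\eqref{eq:f1} and~\eqref{eq:f2} gives $R_1+R_2\le s$. \hfill$\blacksquare$

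\end{document}
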